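# On the scale separation needed to estimate an averaged drift when only the average is smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar diffusion with unit diffusion coefficient is observed on $[0,T]$. Its drift is bounded, periodic in the state, and depends on a hidden stationary process that is independent of the noise and mixes exponentially on the time scale $\varepsilon$. Only the averaged drift is assumed smooth, of Hölder order $\beta\ge1$. We find the minimax rate for its value at a point, up to powers of $\log(T/\varepsilon)$. The rate is $T^{-\beta/(2\beta+1)}+\varepsilon^{\min(\beta,2)/2}$ over time-reversible hidden processes and $T^{-\beta/(2\beta+1)}+\varepsilon^{1/2}$ in general. Both rates are attained by a local polynomial smoother applied at the midpoint of the current and a delayed observation.

**Keywords:** averaging, hidden fast process, minimax lower bound, time reversibility, local polynomials

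**AMS classification:** Primary 62G05; Secondary 62M05

## 1. Introduction

We study the Itô equation
$$dX_t=f(X_t,Y_t)\,dt+dw_t,\qquad X_0=x_0, \tag{1.1}$$
where $Y$ is a stationary process, independent of the Wiener process $w$, that forgets its past in a short time $\varepsilon$. The function $f$ and the law of $Y$ are unknown. From the path $X_t$, $0\le t\le T$, one has to estimate the averaged drift $\bar f(x)=\mathbf Ef(x,Y_0)$ at a point.

Liptser and Spokoiny (2000) introduced this problem, with $Y$ a scalar ergodic diffusion. They showed that a locally linear smoother behaves as if there were no fast component. Their result has two restrictions: the product $\varepsilon T$ must be small, and the bias is measured by the worst smoothness of $f(\cdot,y)$ over all $y$.

The second restriction matters because averaging itself produces smoothness. Take the errors-in-variables drift $f(x,y)=f_0(x+y)$ mentioned in their paper, with a bounded discontinuous $f_0$ and Gaussian $Y$. Then $\bar f$ is infinitely differentiable, but their bias term does not tend to zero with the bandwidth. We ask whether the smoothness of $\bar f$ alone can be used, and how small $\varepsilon$ must then be.

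Much of the later work is parametric. Papavasiliou, Pavliotis and Stuart (2009) proved that, under averaging, maximum likelihood is asymptotically unbiased when first $T\to\infty$ and then $\varepsilon\to0$. For homogenization, Abdulle et al. (2023) and Garegnani and Zanoni (2021) remove the bias by inserting a filtered version of the path into the estimating equation. These procedures are the closest in form to ours. Dieball et al. (2026) remove the effect of correlated noise by combining consecutive increments. Averaging with irregular coefficients is treated by Röckner, Sun and Xie (2019) and Cheng, Hao and Röckner (2022). We know of no minimax result for the case where only $\bar f$ is smooth.

We solve this case, up to logarithms, for bounded periodic $f$. For example, let $\bar f$ have two bounded derivatives and let $\varepsilon=T^{-a}$, so that $\varepsilon T\to0$ means $a>1$.

* Over reversible $Y$, which include scalar ergodic diffusions, the classical rate $T^{-2/5}$ is attainable for $a>2/5$ and unattainable for $a<2/5$. The lower bound already holds with an Ornstein–Uhlenbeck process $Y$. The upper bound uses a modified smoother.
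* Without reversibility, the critical exponent is $4/5$.

Unlike Liptser and Spokoiny, we assume a unit diffusion coefficient, a periodic drift, a stationary $Y$ and a known $\beta$. Our lower bounds use drifts that oscillate faster as $\varepsilon\to0$, so they are not claimed for classes with fixed bounds on the derivatives of $f$ itself.

Section 2 defines the estimator and Section 3 states its accuracy. Section 4 gives the lower bounds and the minimax rates. The proofs are in Section 5, and an auxiliary construction is in the Appendix.

## 2. A midpoint estimator

We first explain the method informally. A kernel weight evaluated at $X_t$ favours the times at which $Y$ has just pushed the path into the window. To first order, a passage from $y$ to $y'$ in time $v$ contributes to the bias in proportion to
$$\frac{y'-y}{v}\,\Sigma_v(y,y'),\qquad \Sigma_v(y,y')=\operatorname{Cov}\big(f(y,Y_0),f(y',Y_v)\big). \tag{2.1}$$
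For reversible $Y$ this expression is antisymmetric in $(y,y')$, so it cancels against a weight that depends on $y+y'$ only. It turns out that a single delay $\tau$, slightly longer than $\varepsilon$, produces the cancellation for all $v\le\tau$ at once.

We now define the estimator of $\bar f(0)$. The drift has period $2\pi$, and $\langle x\rangle$ denotes the representative of $x$ in $[-\pi,\pi)$. Let $K$ be a measurable kernel supported in $[-1,1]$, with $0\le K\le1$ and $\int K>0$. Put $d=\lceil\beta\rceil-1$ and $U(v)=(1,v,\dots,v^d)^\top$. For a bandwidth $h$ and a delay $\tau$, set
$$M_t=\frac{X_t+X_{t-\tau}}2,\qquad V_t=\frac{\langle M_t\rangle}h,\qquad \Gamma=\frac1h\int_\tau^TU(V_t)U(V_t)^\top K(V_t)\,dt .$$
The estimate $\hat f_{h,\tau}$ is the first coordinate of
$$\hat\theta=\Gamma^{-1}\,\frac1h\int_\tau^TU(V_t)K(V_t)\,dX_t ,$$
and is zero if $\Gamma$ is singular. For $\tau=0$ and $d=1$ this is the periodic version of the Liptser–Spokoiny estimator.

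## 3. Accuracy of the midpoint estimate

### 3.1. Conditions

Fix $\beta\ge1$ and $L>0$. Throughout, $T\ge1$, $0<\varepsilon\le1/10$, and $x_0$ is arbitrary.

**(S)** The function $f$ is measurable and $2\pi$-periodic in $x$, with $|f|\le1$, and
$$|\bar f^{(d)}(x)-\bar f^{(d)}(x')|\le L|x-x'|^{\beta-d}.$$

**(M)** The process $(Y_t)_{t\in\mathbb R}$ is measurable, stationary, independent of $w$, and takes values in a Polish space. Its coefficient of absolute regularity satisfies $\mathfrak m(u)\le e^{1-u/\varepsilon}$.

**(R)** The processes $(Y_t)$ and $(Y_{-t})$ have the same finite-dimensional distributions.

Here $\mathfrak m(u)$ is the total variation distance between the joint law of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge u}$ and the product of their laws. Given $Y$, equation (1.1) has a unique strong solution (Zvonkin, 1974), whose law is given by Girsanov's formula.

The fast diffusions of Liptser and Spokoiny, started from their invariant law, satisfy (R). They also satisfy (M) after $\varepsilon$ is multiplied by a constant (Veretennikov, 1987).

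### 3.2. The upper bound

**THEOREM 3.1.** *For every $\eta\in(0,1)$ there are $C,h_0>0$, depending only on $\beta,L,K,\eta$, with the following property. Assume (S), (M) and*
$$4\varepsilon\log(1/\varepsilon)\le\tau\le h^2,\qquad 1/T\le h\le h_0 .$$
*Then, with probability at least $1-\eta$,*
$$|\hat f_{h,\tau}-\bar f(0)|\le C\big(h^\beta+(Th)^{-1/2}+\sqrt\tau\big).$$
*Under (R), the term $\sqrt\tau$ can be replaced by $\tau$.*

The value of $\varepsilon$ need not be known. Under (R) and for large $T$, the choice $h=T^{-1/(2\beta+1)}$, $\tau=h^{\max(2,\beta)}$ gives the classical rate whenever $4\varepsilon\log(1/\varepsilon)\le\tau$.

### 3.3. The delay cannot be dropped

**PROPOSITION 3.1.** *There is $c=c(\beta,K)>0$ with the following property. For every $h\le c$, some system satisfying (S), (M), (R) and $\bar f\equiv0$ has*
$$\lim_{T\to\infty}|\hat f_{h,0}|\ge c\min(\varepsilon/h,\sqrt\varepsilon)\quad\text{a.s.}$$

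Let $\beta=2$ and let $K$ be symmetric. The undelayed smoother also has the usual bias of order $h^2$, so its worst limiting error is at least of order $\varepsilon^{2/3}$. Theorem 3.1 gives $\varepsilon\log(1/\varepsilon)$.

## 4. Lower bounds and minimax rates

### 4.1. A slow component that is a Brownian motion

**THEOREM 4.1.** *There are $c,C>0$, depending only on $\beta$ and $L$, such that each of the following holds for some system satisfying (S), (M), (R), with $f$ infinitely differentiable and $|\bar f(0)|\ge c\,\varepsilon^{\beta/2}$.*

*(i) $Y$ is a Brownian motion on the circle, and $X$ has exactly the law of a standard Brownian motion started at $x_0$.*

*(ii) $Y$ is an Ornstein–Uhlenbeck process, and the law of $X$ on $[0,T]$ is within total variation distance $CT\exp(-c\,\varepsilon^{-(\beta-1)/2})$ of that Brownian law.*

The mechanism is the intertwining of Rogers and Pitman (1981), in the wave-equation form of Pal and Shkolnikov (2013). What we add is a choice of wave with a large averaged drift, and the truncation needed in (ii). The coefficients in (ii) satisfy the conditions of Liptser and Spokoiny, with bounds on the derivatives of $f$ that depend on $\varepsilon$.

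### 4.2. Constant averaged drifts

The bound $\varepsilon^{\beta/2}$ becomes weak for large $\beta$. The next result shows that the gain from smoothness stops at $\beta=2$ under (R), and at $\beta=1$ in general. Write $\Lambda=\log(T/\varepsilon)$.

**THEOREM 4.2.** *There is an absolute constant $c>0$ with the following property. For all $T$ and $\varepsilon$ there are two systems satisfying (S) and (M), with constant averaged drifts $0$ and $\vartheta$, such that the two laws of $X$ on $[0,T]$ are at total variation distance less than $1/2$ and*
$$|\vartheta|\ge c\sqrt\varepsilon\,\Lambda^{-7/2}.$$
*There is also such a pair satisfying (R), with $|\vartheta|\ge c\,\varepsilon\,\Lambda^{-6}$.*

### 4.3. The minimax rates

Let $\mathcal R(T,\varepsilon)$ be the infimum of those $r$ for which some estimator $\hat f$ satisfies $\mathbf P(|\hat f-\bar f(0)|>r)\le1/4$ for all systems obeying (S) and (M). Define $\mathcal R_{\rm rev}(T,\varepsilon)$ in the same way with (R) added. Put $r_T=T^{-\beta/(2\beta+1)}$ and $\gamma=\min(\beta,2)$.

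**THEOREM 4.3.** *There are $c,C>0$, depending only on $\beta$ and $L$, such that for $T\ge C$ and $\varepsilon\le c$,*
$$c\big(r_T+\varepsilon^{\beta/2}+\varepsilon\Lambda^{-6}\big)\le\mathcal R_{\rm rev}(T,\varepsilon)\le C\big(r_T+(\varepsilon\log\tfrac1\varepsilon)^{\gamma/2}\big),$$
$$c\big(r_T+\sqrt\varepsilon\,\Lambda^{-7/2}\big)\le\mathcal R(T,\varepsilon)\le C\big(r_T+(\varepsilon\log\tfrac1\varepsilon)^{1/2}\big).$$

Hence, for $\varepsilon=T^{-a}$, the rate $r_T$ is attainable if $a>a_*$ and unattainable if $a<a_*$, where
$$a_*=\frac{\max(2,\beta)}{2\beta+1}\ \text{ under (R)},\qquad a_*=\frac{2\beta}{2\beta+1}\ \text{ in general}.$$

We do not determine the exact logarithmic factors. Also, the fast processes in Theorem 4.2 are not diffusions. If $Y$ is required to be a scalar diffusion, the case $\beta>2$ remains open.

## 5. Proofs

The letters $c,C$ denote positive constants that do not depend on $T,\varepsilon,h,\tau$ or on the system. Norms of periodic functions are taken over one period. We write $\mathcal F_s=\sigma(w_r,Y_r:r\le s)$. In Sections 5.1–5.3 we put $S=T-\tau$ and take $h_0\le1/2$, so that $S\ge T/2$.

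### 5.1. Occupation times

Put $\kappa_0(x)=(2h)^{-1}\mathbf 1\{|\langle x\rangle|\le h\}$ and $\ell=\int_0^S\kappa_0(X_s)\,ds$.

**LEMMA 5.1.** *For every bounded measurable periodic $g$ and every $a\in\mathbb R$,*
$$\mathbf E\int_0^S|g(X_s)|\,ds\le CT\|g\|_1, \tag{5.1}$$
$$\mathbf E\Big|\int_0^S\big(g(X_s+a)-g(X_s)\big)ds\Big|\le C|a|\big(T\|g\|_1+\sqrt T\|g\|_\infty\big). \tag{5.2}$$
*Moreover, $\mathbf P(\ell<cT)\le C/T$.*

*Proof.* Let $\Phi$ be periodic and Lipschitz, with primitive $\Psi$. The Itô–Tanaka formula gives
$$\tfrac12\int_0^S\Phi'(X_s)ds=\Psi(X_S)-\Psi(X_0)-\int_0^S\Phi(X_s)f(X_s,Y_s)ds-\int_0^S\Phi(X_s)dw_s . \tag{5.3}$$
Since $|\Psi(X_S)-\Psi(X_0)|\le\|\Phi\|_1(1+|X_S-X_0|)$, the right side has mean absolute value at most
$$CT\|\Phi\|_1+\mathbf E\int_0^S|\Phi(X_s)|ds+\sqrt T\|\Phi\|_\infty .$$

Take $\Phi'=|g|-\|g\|_1/(2\pi)$ with $\Phi(0)=0$. Then $\|\Phi\|_\infty\le\|g\|_1$, and (5.1) follows. Taking $\Phi(x)=\int_0^ag(x+v)dv$ and applying (5.1) to the middle term gives (5.2).

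For the last claim, let $\Phi(x)=\sinh3(x-\pi)$ on $[h,2\pi-h]$, and interpolate linearly on $[-h,h]$. This function is odd, so $\Psi$ is bounded. Also $\frac12\Phi'-|\Phi|\ge\frac12-C\kappa_0$. By (5.3),
$$C\ell\ge S/2-C+\int_0^S\Phi(X_s)dw_s ,$$
and Chebyshev's inequality completes the proof. ∎

### 5.2. Integrals with a midpoint weight

Let $\kappa$ be measurable and periodic, with $|\kappa|\le2\kappa_0$. Write $W_s=\kappa(M_{s+\tau})$ and $\tilde f=f-\bar f$.

**LEMMA 5.2.** *Under the conditions of Theorem 3.1,*
$$\mathbf E\int_0^S|W_s|ds\le CT,\qquad \mathbf E\int_0^SW_s^2ds\le CT/h, \tag{5.4}$$
$$\mathbf E\Big|\int_0^SW_sds-\ell\int_{-\pi}^\pi\kappa\Big|\le C(Th+\sqrt T), \tag{5.5}$$
$$\mathbf E\Big|\int_0^SW_s\big(\bar f(X_{s+\tau})-\bar f(M_{s+\tau})\big)ds\Big|\le C(T\tau^{\gamma/2}+\sqrt T), \tag{5.6}$$
$$\mathbf E\Big|\int_0^SW_s\tilde f(X_{s+\tau},Y_{s+\tau})ds\Big|\le C(T\sqrt\tau+\sqrt T). \tag{5.7}$$
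*Under (R), $\sqrt\tau$ in (5.7) can be replaced by $\tau$.*

*Proof.* Given $\mathcal F_s$ and the whole of $Y$, the path $(X_{s+u})_{u\le\tau}$ has a density $Z$ with respect to the law of a Brownian motion $B$ started at $x=X_s$. Let $\mathsf E$ denote expectation over $B$, or over auxiliary Gaussian variables. Put $I=\int_0^\tau f(B_u,Y_{s+u})dB_u$. The equation $dZ=Zf\,dB$ gives
$$\mathsf EZ^2\le C,\qquad \mathsf E(Z-1)^2\le C\tau,\qquad \mathsf E(Z-1-I)^2\le C\tau^2. \tag{5.8}$$

Let $\zeta\sim N(0,\tau)$ and $e(x)=(\mathsf E\kappa(x+\zeta/2)^4)^{1/4}$. As $\tau\le h^2$, we have $e(x)\le Ch^{-1}\exp(-c\langle x\rangle^2/h^2)$. Thus $\|e\|_1\le C$ and $\|e^2\|_1\le C/h$. The Cauchy–Schwarz inequality, (5.8) and (5.1) now give (5.4).

Let $\xi_s$ be any of the integrands in (5.5)–(5.7). It is $\mathcal F_{s+\tau}$-measurable and $|\xi_s|\le2|W_s|$. The variables $\xi_s-\mathbf E(\xi_s|\mathcal F_s)$ are orthogonal at distances of at least $\tau$. Hence their integral has second moment at most
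$$2\tau\int_0^S\mathbf E\xi_s^2\,ds\le C\tau T/h\le CT.$$
We may therefore replace $\xi_s$ by $\mathbf E(\xi_s|\mathcal F_s)$. By (5.1), an error $O(\delta\,e(X_s))$ in this conditional expectation contributes $O(\delta T)$.

*Proof of (5.5).* By (5.8),
$$\mathbf E(W_s|\mathcal F_s)=\mathsf E\kappa(X_s+\zeta/2)+O(\sqrt\tau\,e(X_s)).$$
By (5.2), removing the shift $\zeta/2$ costs at most $C(Th+\sqrt T)$. The periodic convolution $\kappa*\kappa_0$ is an integral of shifts of $\kappa$ by at most $h$, and also an integral of such shifts of $\kappa_0$. Two more applications of (5.2) therefore replace $\kappa$ by $\kappa*\kappa_0$ and then by $\kappa_0\int\kappa$, at the same cost.

*Proof of (5.6).* With $D=X_{s+\tau}-X_s$,
$$\bar f(X_{s+\tau})-\bar f(M_{s+\tau})=\tfrac12\bar f'(M_{s+\tau})D+O(|D|^\gamma),$$
where the first term is omitted if $\beta=1$. Put $g=\kappa\bar f'/2$, or $g=0$ if $\beta=1$. Hölder's inequality, (5.8) and $\mathsf E\zeta=0$ yield
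$$\mathbf E(\xi_s|\mathcal F_s)=\mathsf E\big[\zeta\,\big(g(X_s+\zeta/2)-g(X_s)\big)\big]+O(\tau^{\gamma/2}e(X_s)).$$
By (5.2), the first term contributes at most $C\tau(T+\sqrt T/h)$.

*Proof of (5.7).* Replacing $Z$ by $1+I$ costs $O(\tau e(X_s))$. For $0<u<\tau$, let $z\sim N(0,u)$ and $z'\sim N(0,\tau-u)$ be independent. For bounded measurable $H$, the martingale representation of $H(B_\tau)$ through the heat semigroup gives
$$\mathsf E[H(B_\tau)I]=\int_0^\tau\mathsf E\Big[f(x+z,Y_{s+u})\,\frac{z'}{\tau-u}\,H(x+z+z')\Big]du .$$
Use this with $H(x')=\kappa((x+x')/2)\tilde f(x',Y_{s+\tau})$, and then condition on $\mathcal F_s$. After this conditioning, the term $\mathsf EH(B_\tau)$ has $L^1$ norm at most $C\mathfrak m(\tau)/h$.

For $\mathcal F_s$-measurable $y,y'$, and $\Sigma$ from (2.1), we have
$$\mathbf E\Big|\mathbf E\big(f(y,Y_{s+u})\tilde f(y',Y_{s+\tau})\,\big|\,\mathcal F_s\big)-\Sigma_{\tau-u}(y,y')\Big|\le C\mathfrak m(\tau/2).$$
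For $u\ge\tau/2$ this follows from the definition of $\mathfrak m$. For $u<\tau/2$, both terms are $O(\mathfrak m(\tau-u))$ in $L^1$, as one sees by conditioning on $\mathcal F_{s+u}$.

Since $\mathfrak m(\tau/2)/h\le C\varepsilon^2/\sqrt\tau\le C\tau$, it remains to bound $\int_0^SG(X_s)ds$, where
$$G(x)=\int_0^\tau\mathsf E\Big[\frac{z'}{\tau-u}\,g_{u,z,z'}\big(x+\tfrac{z'}2\big)\Big]du,$$
$$g_{u,z,z'}(x)=\kappa\big(x+\tfrac z2\big)\,\Sigma_{\tau-u}\big(x+z-\tfrac{z'}2,\;x+z+\tfrac{z'}2\big).$$
We have $\|g_{u,z,z'}\|_1\le C$ and $\|g_{u,z,z'}\|_\infty\le C/h$. Hence $\|G\|_1\le C\sqrt\tau$, and (5.1) proves (5.7).

Under (R), $\Sigma_v$ is symmetric, so $g_{u,z,z'}(x)$ is even in $z'$. We may then subtract $g_{u,z,z'}(x)$ from $g_{u,z,z'}(x+z'/2)$ without changing $G$. By (5.2),
$$\mathbf E\Big|\int_0^SG(X_s)ds\Big|\le C\Big(T+\frac{\sqrt T}h\Big)\int_0^\tau\frac{\mathsf Ez'^2}{\tau-u}du\le C(T\tau+\sqrt T).\qquad∎$$

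### 5.3. Proof of Theorem 3.1

Apply Lemma 5.2 to $\kappa^{(j)}(x)=h^{-1}v^jK(v)$, where $v=\langle x\rangle/h$ and $0\le j\le2d$. By (5.5),
$$\mathbf E\|\Gamma-\ell\,\Gamma_0\|\le C(Th+\sqrt T),\qquad\Gamma_0=\int UU^\top K .$$
The matrix $\Gamma_0$ is positive definite. By Lemma 5.1, if $h_0$ is small then $\|\Gamma^{-1}\|\le C/T$ with probability at least $1-\eta/2$.

Let $\theta_j=h^j\bar f^{(j)}(0)/j!$ for $0\le j\le d$. The $j$th coordinate of $\Gamma(\hat\theta-\theta)$ is the integral of $\kappa^{(j)}(M_t)$ over $[\tau,T]$ against
$$dw_t+\big[\bar f(M_t)-\theta^\top U(V_t)\big]dt+\big[\bar f(X_t)-\bar f(M_t)\big]dt+\tilde f(X_t,Y_t)\,dt .$$
By (5.4) and Taylor's formula, the first two terms have $L^1$ norms at most $C\sqrt{T/h}$ and $CTh^\beta$. The other two are bounded by (5.6) and (5.7). Since $\tau^{\gamma/2}\le h^\beta+\tau$, Markov's inequality completes the proof. ∎

### 5.4. Proof of Proposition 3.1

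Let $Y$ jump between $+1$ and $-1$ at rate $1/(2\varepsilon)$. It satisfies (M) and (R). For an integer $1\le j\le\varepsilon^{-1/2}$, put
$$Q(x)=\frac\varepsilon4\sin\Big(jx+\frac\pi4\Big),\qquad \rho=\sqrt{1+Q'^2-2Q^2/\varepsilon},\qquad A=\frac{Q''/2-Q/\varepsilon}\rho ,$$
and $f(x,y)=yA(x)$. Then $|\rho-1|\le0.01$, $|Q'|<\rho$, $|f|\le1$ and $\bar f\equiv0$.

The identities $\rho'/2=AQ'$ and $Q'''/2-(A\rho)'-Q'/\varepsilon=0$ show that $\rho(x)+yQ'(x)$ is, up to normalization, the invariant density of $(X\bmod2\pi,Y)$. The stationary mean of the drift given $X=x$ is therefore
$$b(x)=\frac{AQ'}\rho=-\Big(\frac{j^2}2+\frac1\varepsilon\Big)\frac{\varepsilon^2j\cos2jx}{32\rho^2}.$$
Thus $|b(0)|\ge cj\varepsilon$ and $|b'|\le Cj^2\varepsilon$.

By the ergodic theorem, $\hat f_{h,0}$ converges to the value at $0$ of the polynomial fit to $b$ with weight $K(x/h)\rho(x)$. This fit reproduces constants and is bounded in the supremum norm, so the limit differs from $b(0)$ by at most $Cj^2\varepsilon h$. Take $j=\lfloor\min(\varepsilon^{-1/2},c/h)\rfloor$ with $c$ small. ∎

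### 5.5. Proof of Theorem 4.1

Here and in Section 5.6 we use a consequence of Itô's formula. For $\lambda=k^2/2$ and any constant $\alpha$,
$$k\int_0^te^{-\lambda(t-s)}\cos(kB_s+\alpha)\,dB_s=\sin(kB_t+\alpha)-e^{-\lambda t}\sin(kB_0+\alpha). \tag{5.9}$$

*Construction.* Put $k=\lceil\sqrt{2/\varepsilon}\,\rceil$ and $a^2=c_0k^{-1-\beta}$, where $c_0\le1/16$. Put $D=1/(2ak)\ge2$.

In case (i), let $Y$ have generator $\lambda\partial_y^2$ on $\mathbb R/2\pi\mathbb Z$, and set $\varphi=\psi=\sin$. In case (ii), let $Y$ have generator $\lambda(\partial_y^2-y\partial_y)$ and set $\varphi(y)=y$. In this case choose a smooth odd $\psi$ with bounded derivatives, such that $|\psi(y)|\le\min(|y|,D)$ and $\psi(y)=y$ for $|y|\le D/2$.

Let $p$ be the invariant law and $P_t$ the semigroup of $Y$. In both cases $P_t$ is symmetric in $L^2(p)$ and $P_t\varphi=e^{-\lambda t}\varphi$. The nonzero eigenvalues of the generator are negative integer multiples of $\lambda$, of multiplicity at most two. The $\chi^2$ bound on total variation therefore gives
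$$\mathfrak m(u)\le\tfrac12\Big(2\sum_{n\ge1}e^{-2n\lambda u}\Big)^{1/2}\le e^{-\lambda u}\qquad\text{for }\lambda u\ge1.$$
As $\lambda\ge1/\varepsilon$, condition (M) holds.

Define
$$q(x,y)=1+a\sin(kx)\psi(y),\qquad f=\partial_xq/q,\qquad X_0=0 .$$
Then $a|\psi|\le1/2$ and $|f|\le1$. The law of $\psi$ under $p$ is symmetric, so $q(x,\cdot)p$ is a probability measure and
$$\bar f(x)=-a^2k\,H(kx),\qquad H(v)=\sin v\cos v\int\frac{\psi^2\,dp}{1-a^2\psi^2\sin^2v}.$$
Each derivative of $H$ is bounded by a constant depending only on its order, and $H(\pi/4)\ge c$. Thus (S) holds for small $c_0$, and $|\bar f(\pi/(4k))|\ge ck^{-\beta}\ge c\varepsilon^{\beta/2}$. A translation of the $x$-axis, made at the end of the proof, moves this point to $0$.

*The law of $X$.* Start the system from any $X_0=x$ with $Y_0\sim q(x,\cdot)p$. For $x=0$ this is the stationary law of $Y$. Let $u_t(B,y)$ be the density of $(X_{[0,t]},Y_t)$ with respect to the product of Wiener measure and $p$. The equation $dZ=Zf\,dB$, the Markov property of $Y$ and the symmetry of $P_t$ give the Zakai equation in $L^2(p)$:
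$$u_t=P_tq(x,\cdot)+\int_0^tP_{t-s}\big(f(B_s,\cdot)u_s\big)dB_s .$$
By (5.9), the process $v_t=1+a\sin(kB_t)\varphi$ satisfies
$$v_t=P_tv_0+\int_0^tP_{t-s}\big(ak\cos(kB_s)\varphi\big)dB_s .$$

Put $\delta=\|\varphi-\psi\|$, with norms taken in $L^2(p)$. Since $fq=ak\cos(kx)\psi$,
$$\|v_s-q(B_s,\cdot)\|\le\delta,\qquad\|f(B_s,\cdot)u_s-ak\cos(kB_s)\varphi\|\le\|u_s-v_s\|+2\delta .$$
The Itô isometry and Gronwall's inequality give $\mathsf E\|u_1-q(B_1,\cdot)\|^2\le C\delta^2$, uniformly in $x$.

Thus, up to $C\delta$ in total variation, $X_{[0,1]}$ is Brownian and $Y_1$ has conditional law $q(X_1,\cdot)p$ given this path. This has the same form as the initial condition. Iterating by the Markov property of $(X,Y)$ gives distance at most $C\lceil T\rceil\delta$ on $[0,T]$.

In case (i), $\delta=0$. In case (ii), $\delta\le Ce^{-cD^2}$ and $D^2\ge c\varepsilon^{-(\beta-1)/2}$. ∎

### 5.6. Proof of Theorem 4.2

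The hidden drift will consist of independent short pulses. On one pulse, the likelihood is linear in the law of the pulse. We arrange that the terms of second and third order in this likelihood cancel the first-order term, which carries the averaged drift.

*Step 1: notation.* Put $\Delta=\varepsilon/3$. Let $k\ge1$ be an integer and $\lambda=k^2/2$. A *pulse* is a measurable function $F:\mathbb R\times[0,\Delta]\to[-1,1]$ such that each $F(\cdot,t)$ is a trigonometric polynomial of degree at most $2k$. Its *reflection* is $F(x,\Delta-t)$. Its likelihood is
$$Z(F)=\exp\Big(\int_0^\Delta F(B_t,t)dB_t-\frac12\int_0^\Delta F(B_t,t)^2dt\Big).$$

A *kernel of order $n$* is a function on $0<t_1<\dots<t_n<\Delta$ of the form
$$\mathcal K=e^{-\lambda(t_n-t_1)}\sum_rc_r\prod_{i=1}^nF_{r,i}(x_i,t_i),\qquad\sum_r|c_r|\le4,$$
with finitely many pulses $F_{r,i}$. Reflection acts on kernels by $(x_i,t_i)\mapsto(x_{n+1-i},\Delta-t_{n+1-i})$. Let $J(\mathcal K)$ be the iterated Itô integral of $\mathcal K$ with $x_i=B_{t_i}$, computed term by term. Below, $O(\cdot)$ refers to the $L^2$ norm, uniformly in $B_0$.

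*Step 2: cancelling kernels.* Let $\chi$ be the indicator of $[\Delta/3,2\Delta/3]$, and let $\mathcal S=e^{-\lambda(t_2-t_1)}\sin k(x_2-x_1)$. Integrate in $t_1$ by (5.9), with $\alpha=\pi/2-kx_2$. The substitution of $x_2=B_{t_2}$ is legitimate because (5.9) is linear in $(\cos\alpha,\sin\alpha)$. We obtain
$$J\big(\chi(t_2)\mathcal S\big)=k^{-1}J(\chi)+O(e^{-\lambda\Delta/3}). \tag{5.10}$$

For the general case, take $n_*=2$ and
$$\mathcal K_1=-k^{-1}\chi(t_1),\qquad\mathcal K_2=\chi(t_2)\mathcal S .$$

For the reversible case, take $n_*=3$ and
$$\mathcal K_1=-k^{-2}\chi(t_1),\qquad \mathcal K_2=k^{-1}\big(\chi(t_2)-\chi(t_1)\big)\mathcal S,$$
$$\mathcal K_3=\chi(t_2)\,e^{-\lambda(t_3-t_1)}\cos k(x_1-2x_2+x_3).$$
These three kernels are invariant under reflection. Integrating $\mathcal K_3$ in $t_1$ by (5.9), with $\alpha=k(x_3-2x_2)$, and renaming the remaining variables gives
$$J(\mathcal K_3)=k^{-1}J\big(\chi(t_1)\mathcal S\big)+O(e^{-\lambda\Delta/3}).$$
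Together with (5.10), this shows that in both cases
$$\sum_{n\le n_*}J(\mathcal K_n)=O(e^{-\lambda\Delta/3}).$$

Choose $N=\lceil C_1\Lambda\rceil$ and $k=\lceil\sqrt{C_1\Lambda/\Delta}\,\rceil$, where $C_1$ is a large absolute constant. Proposition 6.1 gives a finitely supported signed measure $\nu$ on pulses, of total mass zero, with
$$\|\nu\|\le V=CN^{2n_*-1},\qquad\int F\,d\nu=\mathcal K_1,\qquad\mathsf E\Big(\int Z(F)\,d\nu\Big)^2\le\frac{V^2\Delta}T . \tag{5.11}$$
In the reversible case, $\nu$ is invariant under reflection.

*Step 3: the two systems.* Let $|\nu|'$ be the image of $|\nu|$ under $F\mapsto-F$, and let $\delta_0$ be the unit mass at the zero pulse. Define probability measures
$$\mu_0=\Big(1-\frac{\|\nu\|}{2V}\Big)\delta_0+\frac{|\nu|+|\nu|'}{4V},\qquad\mu_1=\mu_0+\frac\nu{4V}.$$

Take a Poisson process of rate $1/\Delta$ on $\mathbb R$, and keep the points that have no other point within distance $\Delta$. Centre an interval of length $\Delta$ at each retained point. These intervals are disjoint, and they cover a given time with probability $e^{-2}$.

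Assign independent pulses of law $\mu_i$ to the intervals. On an interval $[s,s+\Delta]$ with pulse $F$, put $Y_t=F(\cdot,t-s)$. Elsewhere put $Y_t=0$. Thus $Y$ takes values in a compact set of trigonometric polynomials. Set $f(x,y)=y(x)$ and $x_0=0$.

The process $Y$ is stationary, and $Y_t$ depends only on the marked points within $3\Delta/2$ of $t$. Hence $\mathfrak m(u)=0$ for $u>\varepsilon$, and (M) holds. If $\nu$ is invariant under reflection, then (R) holds as well.

Under $\mu_0$ we have $\bar f\equiv0$ by symmetry. Under $\mu_1$, by (5.11),
$$\bar f\equiv\vartheta=-\frac{e^{-2}}{12\,Vk^{n_*-1}} .$$
This is of order $\sqrt\varepsilon\Lambda^{-7/2}$ for $n_*=2$, and of order $\varepsilon\Lambda^{-6}$ for $n_*=3$.

*Step 4: the distance.* Reveal the Poisson points. This can only increase the Kullback–Leibler divergence, which we then compute by the chain rule. Between the intervals, the two systems have the same dynamics.

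On an interval that starts in $[0,T]$, the path of $X$ given its past has density $p_i=\int Z(F)d\mu_i$ with respect to Wiener measure, and $p_0\ge1/2$. By (5.11), the conditional divergence is at most
$$\mathsf E\frac{(p_1-p_0)^2}{p_0}\le\frac1{8V^2}\mathsf E\Big(\int Z(F)d\nu\Big)^2\le\frac\Delta{8T}.$$
There are at most $2T/\Delta$ such intervals.

At most one further interval contains the time $0$. On its part after $0$, every pulse has a likelihood $Z$ with $\mathsf E(Z-1)^2\le e^\Delta-1$. As $\nu$ has total mass zero, this interval contributes at most $(e^\Delta-1)/8$.

The total divergence is less than $0.3$. By Pinsker's inequality, the total variation distance is less than $1/2$. ∎

### 5.7. Proof of Theorem 4.3

For the upper bounds, use Theorem 3.1 with $\eta=1/4$, $\tau=4\varepsilon\log(1/\varepsilon)$ and $h=\max(T^{-1/(2\beta+1)},\sqrt\tau)$.

If two systems give laws at total variation distance less than $1/2$, the risk is at least half the difference between their values of $\bar f(0)$. Compare the system of Theorem 4.1(i) with $f\equiv0$, and use the pairs of Theorem 4.2. This gives all the terms containing $\varepsilon$.

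For $r_T$, compare $f\equiv0$ with $f(x)=c_1h^\beta H(\langle x\rangle/h)$, where $h=T^{-1/(2\beta+1)}$ and $H$ is a smooth function supported in $[-1,1]$ with $H(0)=1$. By (5.1) with $S=T$, the divergence is at most $Cc_1^2Th^{2\beta+1}=Cc_1^2$. It remains to take $c_1$ small. ∎

## 6. Appendix. Signed mixtures of likelihoods

We use the notation of Step 1 in Section 5.6. The construction combines two classical devices. One is the dyadic decomposition of the triangle $\{s<t\}$; compare Kwapień and Pełczyński (1970). The other is moment matching by duality with polynomials, used for lower bounds by Lepski, Nemirovski and Spokoiny (1999).

**PROPOSITION 6.1.** *Let $n_*\le3\le N$ and $\Delta\le1/2$. For $1\le n\le n_*$, let $\mathcal K_n$ be a kernel of order $n$. There is a finitely supported signed measure $\nu$ on pulses, of total mass zero, such that $\|\nu\|\le V=CN^{2n_*-1}$, $\int F\,d\nu=\mathcal K_1$, and*
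$$\int Z(F)\,d\nu=\sum_{n\le n_*}J(\mathcal K_n)+O(V2^{-N/2}).$$
*The constants are absolute. If the kernels are invariant under reflection, $\nu$ can be chosen invariant too.*

*Proof.* Let $J_j(F)$ be the iterated Itô integral of $\prod_{i\le j}F(B_{t_i},t_i)$, with $J_0=1$. For $|a|\le1$,
$$Z(aF)=\sum_{j\ge0}a^jJ_j(F),\qquad\mathsf EJ_j(F)^2\le\Delta^j/j!. \tag{6.1}$$

*Ordering the times.* Write $s\prec t$ if $s<t$ and the two points lie in different dyadic intervals of length $2^{-N}\Delta$. Let $\omega$ consist of a level $l\in\{0,\dots,N-1\}$ and a sign $\sigma_I$ for each dyadic interval $I$ of length $2^{-l}\Delta$. Let $\Pi$ give mass one to each level, distributed uniformly over the signs.

Let $c_I$ be the centre of $I$. Put $A_\omega(t)=\sigma_Ie^{-\lambda(c_I-t)}$ on the left half of $I$, and $D_\omega(t)=\sigma_Ie^{-\lambda(t-c_I)}$ on the right half. Each function is zero on the other half.

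If $s\prec t$, exactly one of these intervals has $s$ in its left half and $t$ in its right half. Otherwise none does. Hence, apart from dyadic endpoints,
$$\int A_\omega(s)D_\omega(t)\,\Pi(d\omega)=e^{-\lambda(t-s)}\mathbf 1\{s\prec t\}. \tag{6.2}$$

*Representing one kernel.* Consider one product $\prod_{i\le n}F_i(x_i,t_i)$ in $\mathcal K_n$. Given $\omega_1,\dots,\omega_{n-1}$, put $G_i=D_{\omega_{i-1}}A_{\omega_i}F_i$, omitting the factors with $\omega_0$ and $\omega_n$. For $e\in\{\pm1\}^n$, give the pulse $n^{-1}\sum_ie_iG_i$ the weight
$$(n/2)^ne_1\cdots e_n\,\Pi(d\omega_1)\cdots\Pi(d\omega_{n-1}).$$

Integrate $\prod_iF(x_i,t_i)$ against these weights. Summation over $e$ leaves $\sum_\varpi\prod_iG_i(x_{\varpi(i)},t_{\varpi(i)})$, where $\varpi$ runs over the permutations. By (6.2), on $t_1<\dots<t_n$ only the identity survives the integration over the $\omega_i$.

Summing over the products in $\mathcal K_n$, we obtain a signed measure $\nu_n$ with $\|\nu_n\|\le CN^{n-1}$ and
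$$\int\prod_{i\le n}F(x_i,t_i)\,d\nu_n=\mathcal K_n\,\mathbf 1\{t_1\prec\dots\prec t_n\} \tag{6.3}$$
for almost all ordered times. The indicator vanishes on a set of ordered times of measure at most $2^{1-N}$. The Itô isometry therefore gives
$$\int J_n(F)\,d\nu_n=J(\mathcal K_n)+O(2^{-N/2}). \tag{6.4}$$
If $\mathcal K_n$ is invariant under reflection, so is the right side of (6.3). In that case we replace $\nu_n$ by the average of $\nu_n$ and its reflection.

*Removing the other orders.* Let $P$ be a polynomial of degree at most $N$. Bernstein's inequality, applied to $P(\sin v)$, shows that for $n\le3$ the coefficient of $a^n$ in $P(a)$ is at most $CN^n\max_{[-1,1]}|P|$ in modulus. By the Hahn–Banach and Carathéodory theorems, there is a finitely supported signed measure $\varsigma_n$ on $[-1,1]$ with
$$\|\varsigma_n\|\le CN^n,\qquad\int a^j\,d\varsigma_n=\mathbf 1\{j=n\}\quad(0\le j\le N).$$

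Let $\nu$ be the image of $\sum_{n\le n_*}\varsigma_n\otimes\nu_n$ under $(a,F)\mapsto aF$. Then $\|\nu\|\le\sum_n\|\varsigma_n\|\|\nu_n\|\le V$. The cases $j=0$ and $j=1$ show that $\nu$ has total mass zero and that $\int F\,d\nu=\mathcal K_1$. By (6.1),
$$\int Z(F)\,d\nu=\sum_{n\le n_*}\int J_n(F)\,d\nu_n+O\Big(V\sum_{j>N}\Delta^{j/2}\Big),$$
and (6.4) completes the proof. ∎
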